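# The Exact Worst-Case Amount of Semi-private Information in Multi-agent Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Cryptography can hide the messages with which agents solve a constraint problem, but each agent must still be told its own decisions. What it can infer from them is called *semi-private information*, and is usually set aside as unavoidable. We ask how much is really unavoidable when the solver may choose freely among the optimal solutions. For every finite language of hard or soft constraints over a finite domain, we determine the least worst-case leak about the instance to $t$ agents who already know it up to distance $r$. The worst case ranges over all feasible instances, with no bound on degrees. The least leak is the logarithm of an integer, and it is attained by $r$ rounds of local pruning followed by a uniformly random choice. Without pruning, the uniform choice can leak as much as an agent's value can carry even when no leak is necessary. We also show that, for each $r$, there are three types of languages: all coalitions can be kept ignorant, or only lone single-variable agents can, or not even those. Given the core of the language and its symmetries, the type is computable in polynomial time.

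## 1. Introduction

People and companies that coordinate their decisions often wish to keep their reasons to themselves. Léauté and Faltings (2013) study this wish in distributed constraint satisfaction. They distinguish agent, topology, constraint and decision privacy, and give cryptographic algorithms that protect them to various degrees. All their guarantees exclude semi-private information, which is whatever an agent can deduce from its initial knowledge and its own part of the solution.

No encryption can reduce this information. However, a problem usually has many solutions, and the rule that selects one is a design choice. This paper determines how small the best rule makes the leak.

### 1.1 Motivating Examples

Suppose that tasks must be placed in slots 1, 2 and 3, subject to precedence constraints. Alice knows only that her task precedes Bob's. If the schedule is chosen uniformly at random, she may receive slot 2, and then she knows that no task is waiting for Bob's. This leak is avoidable. Give slot 1 to tasks without a predecessor, slot 3 to the remaining tasks without a successor, and slot 2 to all others. Every feasible problem is solved, and nobody learns anything.

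In graph coloring, no such local rule exists. But after a random permutation of the colors, each agent's color is uniform whatever the graph. Two agents who compare their colors can still learn something, since the graph may force these colors to be equal or to be different.

If agents may also privately forbid colors, then distant constraints can force an agent to take any given color. Even a lone agent must then learn something.

### 1.2 Three Types of Constraint Languages

These examples turn out to cover all cases. Fix a finite language and the radius $r\ge1$ up to which agents know the problem. The usual model is $r=1$. Larger radii ask whether the leak can at least be confined to an agent's vicinity. Over all feasible instances, exactly one of the following holds (Theorem 4).

1. Each agent can compute its part of an optimal solution from what it knows, so no coalition need learn anything.
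2. A lone single-variable agent need learn nothing, but an observer of two variables learns at least one bit in the worst case.
3. Even a lone single-variable agent learns at least one bit in the worst case.

The type stops changing once $r$ reaches the square of the domain size.

Behind this classification lies our main result, an exact formula for the least worst-case leak (Corollary 1). One selection rule attains it for all coalition sizes at once. For $r=1$, this rule only asks each agent to add one constraint on its own variables before a solution is drawn uniformly.

Section 2 gives definitions and reviews earlier work. Section 3 presents the rule, and Section 4 proves it optimal. Section 5 classifies languages, and Section 6 computes the leak for several problem classes.

## 2. Preliminaries

We first describe the problems (Section 2.1), and then how we measure privacy (Section 2.2).

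### 2.1 Distributed Constraint Problems

#### 2.1.1 Definition

A *language* $\Gamma$ is a finite set of cost functions $f:D^k\to\mathbb Q\cup\{\infty\}$, of arities $k\ge1$, over a finite domain $D$. The language is public.

**Definition 1 (Instance).** An *instance* has finitely many variables, partitioned among agents, and a finite multiset of constraints $f(x_1,\dots,x_k)$ with $f\in\Gamma$. Agent $a$ owns the nonempty set $X_a$ of variables. The cost of an assignment is the sum of the constraint costs. A *solution* is an assignment whose cost is finite and minimum. An instance with a solution is *feasible*.

Variables may repeat within a constraint, and instances need not be connected. If all costs are $0$ or $\infty$, then $\Gamma$ is *crisp* and we have a distributed constraint satisfaction problem (DisCSP). In general we have a distributed constraint optimization problem. Agents are *neighbors* if they share a constraint, and distances refer to this relation.

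#### 2.1.2 Cores, Pinning and Gluing

The following two tools are standard in the theory of cores; see Thapper and Živný (2016), Kozik and Ochremiak (2015) and, for a recent use, Brakensiek et al. (2026). Appendix A proves the forms we need.

**Lemma 1 (Core).** *There are a set $C\subseteq D$ and an instance $K$ with variable set $C$ such that:*

1. *every feasible instance has a solution with values in $C$, called a $C$-solution;*
2. *the $C$-solutions of $K$ form the group $G$ of permutations of $C$ that preserve every cost function restricted to $C$.*

We fix $C$, $K$ and $G$ throughout. The group acts on $C$-valued assignments value by value, and preserves their costs.

**Lemma 2 (Pinning).** *Let $T$ be an instance, $Y$ a set of its variables, and $p$ a $C$-valued assignment of finite cost. One can add $|C|$ single-variable agents, and constraints involving only their variables and $Y$, to get a feasible instance $T[p]$ with the following property. For every $C$-solution $h$ of $T[p]$, there is $\sigma\in G$ such that $\sigma^{-1}h$ agrees with $p$ on $Y$.*

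Since $\sigma^{-1}h$ is again a solution, its restriction to $T$ is cheapest among the assignments that agree with $p$ on $Y$.

To *glue* two instances along a set of common agents, rename all other agents and their variables apart, and add the two multisets of constraints. Suppose the instances have solutions that agree on the common agents. Then the optimum of the glued instance is the sum of the two optima, so each of its solutions restricts to a solution of both.

#### 2.1.3 Response Sets and Blocks

Let $\mathcal F$ be a family of functions from a finite set to $\mathbb Q\cup\{\infty\}$. Assume that, whenever $\Phi,\Psi\in\mathcal F$, some positive multiple of $\Phi+\Psi$ is in $\mathcal F$. A *response set* is the set of minimizers of some $\Phi\in\mathcal F$ with finite minimum. A *block* is an inclusion-minimal response set.

If the response sets of $\Phi$ and $\Psi$ meet, their intersection is the response set of $\Phi+\Psi$. This gives the following property.

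> **(B)** Blocks are pairwise disjoint. Every response set contains a block, and contains every block that it meets.

### 2.2 Privacy of the Chosen Solution

#### 2.2.1 Privacy Definitions

**Definition 2 (View).** A *coalition* is a nonempty set of agents. Its *$r$-view* lists its members, the agents at distance less than $r$ from it with their variables, and all constraints involving these agents. Each constraint comes with the names and owners of its variables. We write $\mathcal I(V)$ for the set of feasible instances with view $V$, and consider only views for which it is nonempty.

A *rule* $\mu$ assigns to each feasible instance a probability distribution on its solutions. Rules are public, and need not be efficient or distributed. Let $\mu(\xi\mid I)$ be the probability that the coalition's variables receive the values $\xi$ on instance $I$.

**Definition 3 (Leak).** The *leak* of $\mu$ at $V$ is
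$$\operatorname{leak}_\mu(V)=\log_2\sum_\xi\ \sup_{I\in\mathcal I(V)}\mu(\xi\mid I).$$
Restrict attention to instances with at most $m$ variables per agent. We write $\Lambda(r,t,m)$ for the infimum over rules of the supremum of the leak over $r$-views of coalitions of $t$ agents.

This is the maximal leakage of Issa, Wagner and Kamath (2020). It bounds from above the mutual information between the instance and $\xi$, under every prior on $\mathcal I(V)$. It is zero exactly when the distribution of $\xi$ depends only on $V$. Thus it measures information about hidden agents, topology and constraints. It does not count feasibility itself, nor inferences that concern only other agents' decisions.

**Definition 4 (Separation).** Two instances in $\mathcal I(V)$ are *separated* if no solution of one agrees on the coalition's variables with a solution of the other.

If $\mathcal I(V)$ contains $N$ pairwise separated instances, then every rule lets the coalition tell them apart without error. The leak is at least $\log_2N$, and so is the mutual information under the uniform prior on these instances. All our general lower bounds have this form. Our formula therefore also holds for mutual information under the worst prior.

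#### 2.2.2 Previous Work

**Selecting a solution.** Semi-private information was introduced by Faltings, Léauté and Petcu (2008). The closest work to ours is by Silaghi and Rajeshirke (2004), who observed that the selection policy affects the privacy loss. Silaghi (2004) gave secure protocols that select uniformly. We know of no earlier determination of the least possible loss.

**Leaks through outputs.** Beimel et al. (2007) study search algorithms that reveal nothing beyond the solution set. Liao et al. (2018) minimize leakage to one observer under a hard correctness requirement, which leads to a fractional covering problem. Here one solution must serve all observers, and the optimum turns out to be integral. Ah-Fat and Huth (2018) and Dharangutte et al. (2026) obtain privacy by giving up accuracy, which we do not allow. Zero leak to all coalitions is a non-signaling condition in the sense of Gavoille, Kosowski and Markiewicz (2009).

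**Leaks through messages.** Under cryptographic assumptions, and given a bound on the network size, a protocol can hide even the topology (Akavia, LaVigne & Moran, 2017). Grossman et al. (2026) study when the transcripts of a decision protocol must help to find a witness. We consider only what the outputs reveal.

**Techniques.** Our pruning extends neighborhood substitution (Freuder, 1991), and resembles the elimination of strategies that are never best responses (Pearce, 1984). Forcing the root of a tree from its leaves is used by Brightwell and Winkler (2000) and Briceño et al. (2021). Section 5 adapts the idea of Larose, Loten and Tardif (2007), who recognize first-order definable problems by dismantling the square of a core to its diagonal.

## 3. Prune: Bounding the Leak to Every Coalition

### 3.1 Overview of the Algorithm

A *state* of agent $a$ is an element of $C^{X_a}$. Each agent maintains a list of states. It considers every forecast of its neighbors' behavior, and keeps only the minimal sets of best responses.

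> **Algorithm 1: $\mathrm{Prune}_r$, for agent $a$**
>
> 1. Set $S_0(a)=C^{X_a}$.
> 2. For $k=1,\dots,r$:
>    - A *context* $z$ for a constraint $c$ involving $a$ gives each other agent $b$ of $c$ a state in $S_{k-1}(b)$. If there is no other agent, the only context is empty.
>    - A *forecast* $\beta$ gives each such constraint $c$ a rational probability distribution $\beta_c$ on its contexts. With $0\cdot\infty=0$, it defines
>    $$\Phi_\beta(s)=\sum_c\sum_z\beta_c(z)\,c(s,z),\qquad s\in S_{k-1}(a).$$
>    - Let $\mathcal B_k(a)$ be the set of blocks of the family $\{\Phi_\beta\}$, and let $S_k(a)$ be their union.
> 3. Jointly choose a uniformly random solution among those in which every agent $b$ has its state in $S_r(b)$.

Forecasts can be averaged, so property (B) applies. By induction on $k$, the set $\mathcal B_k(a)$ depends only on the $k$-view of $a$, and $G$ permutes its blocks. We call a solution $h$ *$k$-pruned* if $h(a)\in S_k(a)$ for all $a$.

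In the first example of Section 1.1, Alice's response sets are $\{1\}$ and $\{1,2\}$, so she keeps only slot 1.

For $r=1$, pruning needs no messages and creates no new neighbors. Step 3 can be carried out by any secure protocol that samples solutions uniformly.

### 3.2 Algorithm Properties

#### 3.2.1 Completeness

**Theorem 1.** *Every feasible instance has a $k$-pruned solution, for every $k\ge0$. If $k\ge1$ and $h$ is such a solution, then replacing $h(a)$ by any state in the same block of $\mathcal B_k(a)$ gives another one.*

*Proof.* For $k=0$, use Lemma 1. Let $h$ be $(k-1)$-pruned, and consider an agent $a$. The other agents' states define a forecast of round $k$ in which each $\beta_c$ is a point mass. Since $h$ is a solution, $h(a)$ lies in the response set $R$ of this forecast, and moving $a$ within $R$ preserves the cost.

By (B), $R$ contains a block, so we can move $a$ into $S_k(a)$. The solution remains $(k-1)$-pruned. Doing this for each agent in turn proves the first statement. If $h(a)$ already lies in a block, then $R$ contains that block, which proves the second. ∎

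#### 3.2.2 Privacy

Let $V$ be the $r$-view of a coalition $a_1,\dots,a_t$. A *cell* is a product $P_1\times\dots\times P_t$ with $P_i\in\mathcal B_r(a_i)$. Distinct cells are disjoint. The group $G$ permutes them, acting on all factors at once. Define
$$N(V)=\text{the number of orbits of }G\text{ on the cells}.$$

**Theorem 2.** *At every $r$-view $V$, the leak of $\mathrm{Prune}_r$ is at most $\log_2N(V)$.*

*Proof.* For each orbit $O$, let $U_O$ be the union of its cells. These sets depend only on $V$.

Fix $I\in\mathcal I(V)$, and count the $r$-pruned solutions that give the coalition the values $\xi$. By Theorem 1, this count is constant on each cell. It is also invariant under $G$. Hence $\mu(\xi\mid I)$ is constant on $U_O$, and so is at most $1/|U_O|$ there. It vanishes outside the sets $U_O$. Each orbit therefore contributes at most 1 to the sum in Definition 3. ∎

Uniform sampling is not essential. Starting from any $C$-solution, one can perform the $r$ sweeps in the proof of Theorem 1, apply a uniform element of $G$, and redraw each state uniformly within its block. The distribution is again constant on each $U_O$, so the same bound holds.

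## 4. Unfolding: A Matching Lower Bound

We now enlarge any view into one that has the same blocks, and at which no rule can do better than Theorem 2.

### 4.1 Unfolding a View

Let $I$ be feasible, let $V$ be the $r$-view of $a_1,\dots,a_t$, and let $M\ge2$. We build an instance $T$ whose agents, called *nodes*, are copies of agents of $I$.

Start with copies of $a_1,\dots,a_t$. These are the *roots*, and have level $r$. Let $v$ be a node of level $k\ge1$ that copies $b$. For each constraint $c$ involving $b$, attach copies of $c$ to $v$ until $v$ is involved in exactly $M$ of them. The copy through which $v$ was created, if any, counts toward this total. The other agents of each new copy are new nodes of level $k-1$. We call them *children* of $v$, and say that the copy *hangs from* $v$.

Copying a solution of $I$ shows that $T$ is feasible. Let $V_M$ be the $r$-view of the roots. We always pin the set $Y$ of variables at level 0. This leaves $V_M$ unchanged, because those variables are at distance $r$ from the roots.

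**Lemma 3.** *Consider $T$, a pinned instance $T[p]$, or two pinned instances glued along their roots. If a node $v$ of level $k$ copies $b$, then $\mathcal B_j(v)=\mathcal B_j(b)$ for $1\le j\le k$. In particular, $N(V_M)=N(V)$.*

*Proof.* Use induction on $j$, noting that the lists $S_0$ agree. All neighbors of $v$ have level at least $j-1$. So, in round $j$, each copy of a constraint at $v$ has the same contexts as the original.

The node $v$ is involved in the same number $M'\in\{M,2M\}$ of copies of each constraint of $b$, and in nothing else. Averaging over copies maps the forecasts of $v$ onto those of $b$. Corresponding functions $\Phi_\beta$ differ by the factor $M'$, so the blocks agree. ∎

### 4.2 Forcing a Cell from Outside the View

**Theorem 3.** *For every $r$-view $V$, there is an $M$ such that $\mathcal I(V_M)$ contains $N(V)$ pairwise separated instances. Consequently, every rule leaks at least $\log_2N(V_M)$ at $V_M$.*

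*Proof.* For each agent $b$ of $I$, each $1\le k\le r$ and each block in $\mathcal B_k(b)$, fix a forecast whose response set is that block. Let $M$ be a sufficiently large multiple of all denominators in these forecasts.

**Planting a cell.** Given a cell $P_1\times\dots\times P_t$, we define an assignment $p$ of $T$ from the top down. Give the $i$th root a state in $P_i$.

Suppose that $v$ has level $k\ge1$, copies $b$, and has received $p(v)\in S_k(b)$. Let $P(v)\in\mathcal B_k(b)$ contain $p(v)$, and let $\beta$ be the forecast fixed for $P(v)$. For each constraint $c$ of $b$, list each context $z$ exactly $M\beta_c(z)$ times. Discard one entry if $v$ was created through a copy of $c$. Assign the remaining entries to the copies of $c$ hanging from $v$. This gives each child a state in the list $S_{k-1}$ of the agent it copies.

Each $\Phi_\beta(p(v))$ is finite, so $p$ has finite cost. Thus $T[p]\in\mathcal I(V_M)$.

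**The planted cell is forced.** Call a $C$-solution $h$ of $T[p]$ *tidy* if $h(v)\in S_k(b)$ whenever $v$ has level $k$ and copies $b$. We claim that, in a tidy solution, the root states lie in $\sigma(P_1\times\dots\times P_t)$ for some $\sigma\in G$.

The lists are invariant under $G$. By Lemma 2, we may therefore assume that $h$ agrees with $p$ at level 0 and is cheapest on $T$ subject to this. We show that the root states then lie in the planted cell itself.

Suppose that a node $v$ of level $k\ge1$, copying $b$, has $h(v)\in P(v)$. Averaging its neighbors' states over the $M$ copies of each constraint gives a forecast of $b$ for round $k$. Its response set contains $h(v)$, and hence contains $P(v)$ by (B). So we can replace $h(v)$ by $p(v)$, keeping the solution tidy.

After all such replacements, each node of positive level has its state in
$$Q_v=\{p(v)\}\cup\bigl(S_k(b)\setminus P(v)\bigr).$$
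On $Q_v$, the state $p(v)$ is the unique minimizer for the forecast fixed for $P(v)$. Lemma 6 in Appendix B, applied with the triples $(c,z,\beta_c(z))$ of positive weight, now shows that $h=p$ on $T$. So the $i$th root was in $P_i$ before the replacements, as claimed.

**Different orbits are separated.** Let $p$ and $p'$ be planted from two cells. Suppose that $T[p]$ and $T[p']$ have solutions that agree at the roots. These need not be tidy, or even $C$-valued.

Glue the two instances along the roots. By Theorem 1, the glued instance has an $r$-pruned solution. It restricts to solutions of $T[p]$ and $T[p']$, and both are tidy by Lemma 3. By the claim, the root states lie in an image under $G$ of each of the two cells. Distinct cells are disjoint, so the two cells belong to the same orbit.

Planting one cell from each orbit proves the theorem. ∎

### 4.3 The Exact Leak

Let $\operatorname{fix}_a(\sigma)$ be the number of blocks $P\in\mathcal B_r(a)$ with $\sigma P=P$.

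**Corollary 1.** *For every language and all $r,t,m\ge1$,*
$$\Lambda(r,t,m)=\log_2\ \max_a\ \frac1{|G|}\sum_{\sigma\in G}\operatorname{fix}_a(\sigma)^t,$$
*where $a$ ranges over the agents of feasible instances with at most $m$ variables per agent. This is the logarithm of an integer. The rule $\mathrm{Prune}_r$ attains it for all $t$ and $m$ simultaneously.*

*Proof.* Unfolding and pinning respect the bound $m$. So Theorems 2 and 3 give $\Lambda=\log_2\max_VN(V)$, attained by $\mathrm{Prune}_r$. By Burnside's lemma,
$$N(V)=\frac1{|G|}\sum_{\sigma\in G}\prod_{i=1}^t\operatorname{fix}_{a_i}(\sigma).$$
By Hölder's inequality, this is at most the stated maximum. Equality holds for the $t$ copies of a maximizing agent in $t$ disjoint copies of its instance. ∎

In particular, $\Lambda$ is nondecreasing in $t$ and $m$, and is never strictly between 0 and 1.

## 5. Pruning Pairs: Classifying the Languages

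Corollary 1 involves a maximum over infinitely many instances. This section decides whether it gives zero by a computation on the language alone.

### 5.1 Overview of the Algorithm

We prune pairs of values, which represent one variable in two instances at once.

> **Algorithm 2: Pruning pairs**
>
> 1. Set $E_0=C^2$.
> 2. For $k=1,2,\dots$:
>    - A *term* is specified by some $f\in\Gamma$, a nonempty set of its positions, and a pair in $E_{k-1}$ for each other position. To evaluate it at $u\in E_{k-1}$, put $u$ in the chosen positions. Then add the value of $f$ on the first coordinates to its value on the second coordinates.
>    - Let $E_k$ be the union of the blocks of the family of all finite sums of terms.

We compare $E_k$ with the diagonal and the orbit relation:
$$\Delta=\{(e,e):e\in C\},\qquad \Omega=\{(e,\sigma e):e\in C,\ \sigma\in G\}.$$

**Lemma 4.** *In every round, each element of $\Omega$ forms a block by itself. In particular, $\Delta\subseteq\Omega\subseteq E_k$.*

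*Proof.* Assume $\Omega\subseteq E_{k-1}$, and fix $e$ and $\sigma$. For each constraint of $K$ involving the variable $e$, take the term that chooses the positions of $e$ and puts $(e',\sigma e')$ at each position holding another variable $e'$.

Up to a finite constant, the sum of these terms at $(u_1,u_2)$ is the total cost in $K$ of two maps. One is the identity with its value at $e$ changed to $u_1$. The other is $\sigma$ with its value at $e$ changed to $u_2$. By Lemma 1, the sum is minimum exactly when both maps lie in $G$, that is, when $(u_1,u_2)=(e,\sigma e)$. ∎

**Lemma 5.** *Let two instances with single-variable agents give a coalition the same $r$-view, and take a $C$-solution of each. These can be changed into $C$-solutions that give each variable at distance $j\le r$ from the coalition a pair in $E_{r-j}$. Only variables at distance less than $r$ whose pairs are outside $\Omega$ are changed.*

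*Proof.* For $k=1,\dots,r$, visit the variables at distance at most $r-k$ one at a time. By induction, the visited variable and its neighbors have pairs in $E_{k-1}$. Its constraints are the same in both instances. So the total of the two costs, as a function of its pair, is a constant plus a sum of terms of round $k$.

The current pair lies in the response set of this sum. If it is outside $E_k$, move it into a block contained in that set. The total cost is unchanged and neither cost can fall, so both assignments remain solutions. Pairs in $\Omega$ never move, by Lemma 4. ∎

### 5.2 Algorithm Properties

#### 5.2.1 The Three Types

**Theorem 4.** *For every language and every $r\ge1$, exactly one of the following holds.*

1. *$E_r=\Delta$. Then $\Lambda(r,t,m)=0$ for all $t,m$. Moreover, there is a deterministic rule in which each agent's values depend only on its $r$-view.*
2. *$E_r=\Omega\ne\Delta$. Then $\Lambda(r,1,1)=0$, and $\Lambda(r,t,m)\ge1$ whenever $tm\ge2$.*
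3. *$E_r\ne\Omega$. Then $\Lambda(r,t,m)\ge1$ for all $t,m$.*

*Proof.* The cases are exhaustive and exclusive by Lemma 4. Agents own one variable unless stated otherwise. If some agent has two blocks $P\ne P'$, then $\Lambda(r,2,1)\ge1$: in two disjoint copies of its instance, the cells $P\times P$ and $P\times P'$ lie in different orbits.

**Type 1.** By Lemma 5, no two instances with the same view are separated. Theorem 3 gives $N(V)=1$ for every view, so every agent has exactly one block. Fix an order on $C$. By Theorem 1, giving each variable the least value in its list $S_r$ yields a solution.

When agents own several variables, apply this rule as if each variable were a separate agent. The constraints needed to compute a variable's list all belong to its owner's $r$-view.

**Type 2.** Take two instances in which a variable $x$ has the same view. Lemma 5 gives $C$-solutions $h,h'$ with $h'(x)=\sigma h(x)$ for some $\sigma\in G$. Since $\sigma h$ is also a solution, the instances are not separated. By Theorems 2 and 3, $\Lambda(r,1,1)=0$.

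Now choose $e$ and $\sigma$ with $\sigma e\ne e$. Some element of $G$ is an $r$-pruned solution of $K$, so all are, by invariance. Hence the variable $e$ of $K$ has both $e$ and $\sigma e$ in its list. They lie in different blocks, since otherwise Theorem 1 would give a $C$-solution of $K$ that is not a permutation.

Thus $\Lambda(r,2,1)\ge1$, and Theorem 3 supplies two separated instances for a coalition of two. Giving both root variables to one agent keeps the views equal and the instances separated. So $\Lambda(r,1,2)\ge1$, and monotonicity gives the remaining cases.

**Type 3.** For each block of each round up to $r$, fix a sum of terms having it as response set. We build a tree $T$ with an assignment $p=(p_1,p_2)$ of pairs. The root has level $r$ and a pair $u\in E_r\setminus\Omega$.

Let $v$ have level $k\ge1$, with $p(v)$ in the block $P(v)$ of round $k$. For each term in the sum fixed for $P(v)$, hang $M$ constraints from $v$. Each uses the term's cost function, with $v$ in the chosen positions and distinct new variables of level $k-1$ elsewhere. Give the new variables the pairs specified by the term. Take $M$ sufficiently large.

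Both $p_1$ and $p_2$ have finite cost. Pinning level 0 gives instances $T[p_1]$ and $T[p_2]$ with the same $r$-view at the root. We show that they are separated.

Otherwise, gluing and Lemma 1 give $C$-solutions that agree at the root. By Lemma 2, we can apply an element of $G$ to each so that they agree at level 0 with $p_1$ and $p_2$, respectively. The root pair is then in $\Omega$. By Lemma 5, we can move each node of level $k$ into $E_k$, changing neither the root nor level 0.

At a node $v$ of level $k\ge1$, all constraints, including the one above $v$, now give terms of round $k$. If the pair at $v$ lies in $P(v)$, then (B) lets us replace it by $p(v)$ at no cost. This does not affect the root, because its block is disjoint from $\Omega$ by Lemma 4.

Apply Lemma 6 with pairs as states, weight 1 for each term, and $Q_v=\{p(v)\}\cup(E_k\setminus P(v))$. It shows that the assignment equals $p$. This is impossible, since the root pair is in $\Omega$ and $u$ is not. Hence $\Lambda(r,1,1)\ge1$, and monotonicity finishes the proof. ∎

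#### 5.2.2 Termination and Complexity

**Theorem 5.** *The type is the same for all $r\ge|C|^2$. Given $C$, $\Omega$ and the cost tables on $C$, the type for any $r$ can be computed in polynomial time.*

*Proof.* The sets $E_k$ decrease, and each depends only on its predecessor. So they are constant from $k=|C|^2$ on.

Within a round, call two pairs *twins* if every term takes the same value on them. Every response set is a union of twin classes. Let $P$ be a block, equal to the response set of $\Phi$, and let $\varphi$ be a term that is finite somewhere on $P$. For large integers $W$, the response set of $W\Phi+\varphi$ consists of the minimizers of $\varphi$ within $P$. By minimality of $P$, the term $\varphi$ is constant on $P$. Hence the blocks are exactly the twin classes that are response sets.

Let $\mathcal T_u$ be the set of terms finite at $u$. The twin class of $u$ is a response set if and only if there are weights $w_\varphi\ge1$ such that
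$$\sum_{\varphi\in\mathcal T_u}w_\varphi\bigl(\varphi(u')-\varphi(u)\bigr)\ge1$$
for every non-twin $u'$ at which all terms of $\mathcal T_u$ are finite. For sufficiency, scale rational weights to integers. For necessity, use $W\Phi+\sum_{\varphi\in\mathcal T_u}\varphi$ with $W$ large.

This test is a linear program. The number of terms is polynomial in the size of the tables when $|C|\ge2$, and the case $|C|=1$ is trivial. ∎

#### 5.2.3 Crisp Languages

A *critical obstruction* is an infeasible instance whose proper subinstances are all feasible. For a crisp language, feasibility is first-order definable if and only if the critical obstructions have bounded diameter (Larose et al., 2007, Theorem 2.5).

**Corollary 2.** *A crisp language has $\Lambda(r,2,1)=0$ for some $r$ if and only if its feasibility problem is first-order definable.*

*Proof.* Suppose $\Lambda(r,2,1)=0$, so that the language has type 1. For a constraint $c$ of any instance, let $I_c$ be the subinstance formed by the $r$-views of its variables. If every $I_c$ is feasible, then the deterministic rule of Theorem 4, applied view by view, satisfies every $c$. So a critical obstruction equals some $I_c$, and has diameter at most $2r+1$.

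Suppose instead that $\Lambda(r,2,1)>0$. Glue two separated instances along the coalition. The result is infeasible, so it contains a critical obstruction, which is connected. The obstruction must meet the coalition, since otherwise it lies within one of the two feasible instances. If its diameter were less than $r$, it would lie within the two copies of the common view. Copying one solution to both would then satisfy it. So its diameter is at least $r$. If this holds for all $r$, the diameters are unbounded. ∎

## 6. Results on Problem Classes

In this section, each agent owns one variable.

### 6.1 Graph Coloring

Take $q\ge2$ colors, with either hard inequality constraints or cost 1 for each monochromatic edge. Then $C=D$, and $G$ consists of all permutations.

An agent with a neighbor keeps each color as a singleton block in every round. To see this, forecast that its neighbors are uniform over the other colors. An agent without neighbors has one block. Counting orbits of $t$-tuples of colors gives, for every $r$,
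$$\Lambda(r,t,1)=\log_2\sum_{j=1}^{q}\left\{{t\atop j}\right\},$$
where the summands are Stirling numbers of the second kind. The leak is zero for one agent and exactly one bit for two.

Adding all unary constraints $x\ne e$ makes $G$ trivial, and the leak becomes $t\log_2q$.

### 6.2 Precedence Scheduling

For the constraint $x<y$ on $\{1,\dots,d\}$, we have
$$\Lambda(r,t,1)=t\log_2\max(1,d-2r).$$
Thus the radius at which the type stabilizes can grow linearly with the domain.

For the lower bound, assume $d>2r$ and consider the middle variable of a chain of $2r+1$ variables. Extending the chain outside its view can force any value from $r+1$ to $d-r$. Use $t$ disjoint chains.

For the upper bound, let $\ell^-(x)$ and $\ell^+(x)$ be the numbers of edges in the longest chains ending and starting at $x$. Call $x$ *late* if $\ell^-(x)\ge r$ and $\ell^+(x)<r$. Give late variables the value $d-\ell^+(x)$, and all others $\ell^-(x)+1$. This is a solution, because successors of late variables are late, and $\ell^-(x)+1\le d-\ell^+(x)$ on feasible instances. The view determines the value unless both lengths are at least $r$. In that case the value lies between $r+1$ and $d-r$.

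### 6.3 Comparison with Uniform Selection

Uniform selection can be as far from optimal as possible. For $x\le y$ on $\{1,\dots,d\}$, a constant assignment leaks nothing. Now let $x$ know only that $x\le y$ and $y\le x$. For a value $e$, add $n(d+1-e)$ variables above $y$ and $ne$ variables below it. Under uniform selection,
$$\Pr[x=v]\ \propto\ \bigl((d+1-v)^{d+1-e}\,v^e\bigr)^n,$$
which concentrates at $v=e$ as $n$ grows. The leak at this 1-view is therefore $\log_2d$.

Pruning also helps for NP-hard languages. On $\{0,1,2,3\}$, take the relation "$x$ and $y$ are distinct and nonzero" together with
$$R(x,y)\iff y\ne0\text{ and }x\ne y.$$
This is 3-coloring in which some agents may opt out by choosing 0. Suppose that $x$ knows only $R(x,y_i)$ for $i=1,2,3$. Under uniform selection, it receives 0 with probability 1 if the $y_i$ form a triangle, and with probability $27/51$ if they are otherwise unconstrained.

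Here $C=D$, and $G$ permutes $1,2,3$. For $i\ne0$, every term that is finite at $(0,i)$ or $(i,0)$ is finite at $(0,0)$. Since $\{(0,0)\}$ is a block, those pairs belong to no block. Hence $E_1=\Omega$, and $\mathrm{Prune}_1$ leaks nothing to a lone agent.

## 7. Conclusion

We have determined the worst-case amount of information about an instance that its optimal solutions must reveal, for every finite language, radius and coalition size. Local pruning and the symmetries of the core remove everything that can be removed in the worst case. We have also shown that protecting every pair of agents is possible only when each agent could have decided alone from its view.

Two questions remain. First, Theorem 2 holds at every view, but we proved it tight only at unfolded views, whose degrees can be large. Under a degree bound or a known topology, the least leak may be smaller. Second, we required exact optimality, and we have not determined how quickly the leak falls when approximate solutions are accepted.

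## Appendix A. Cores and Pinning

*Proof of Lemma 1.* Choose $C$ inclusion-minimal subject to property 1. For each $e\in C$, some feasible instance has no solution with values in $C\setminus\{e\}$. Let $I_0$ be the disjoint union of these instances. Every $C$-solution of $I_0$ uses all of $C$.

Consider the instances on the variable set $C$ for which the identity is a solution. Adding two of them intersects their solution sets. So one of them, $K$, has a set $H$ of $C$-solutions that is contained in the solution set of every other.

Let $h$ be a $C$-solution of any instance $I$. Replacing each variable $x$ by $h(x)$ gives an instance on $C$ in which a map $g$ costs what $g\circ h$ costs in $I$. The identity is a solution of this instance. Therefore
$$g\circ h\text{ is a solution of }I\text{ for every }g\in H.\tag{$*$}$$
Applying $(*)$ to $I_0$ shows that $H$ consists of permutations. Applying it to $K$ shows that $H$ is a group. Clearly $G\subseteq H$.

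Conversely, let $f\in\Gamma$ be finite at a tuple $\bar e$ over $C$. Add the constraint $f(\bar e)$ to sufficiently many copies of $K$ on the same variables. The $C$-solutions are then the elements $g\in H$ that minimize $f(g\bar e)$. By $(*)$, these are all of $H$, so $f(g\bar e)=f(\bar e)$ for every $g\in H$. Each $g$ permutes the finite set of tuples, so it also preserves infinite costs. Thus $H=G$. ∎

*Proof of Lemma 2.* Add a copy of $K$ on new variables $x_e$, for $e\in C$. For each $y\in Y$, add another copy on the same variables, except that $y$ replaces $x_{p(y)}$. Repeat all the new constraints $W$ times.

The assignment $p$, extended by $x_e=e$, has finite cost and is optimal on every copy of $K$. So for large $W$, every $C$-solution $h$ is optimal on every copy. The first copy gives $\sigma\in G$ with $h(x_e)=\sigma e$. The copy for $y$ gives a permutation that agrees with $\sigma$ outside $p(y)$. Hence $h(y)=\sigma p(y)$. ∎

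## Appendix B. Strict Best Responses on Wide Trees

A *layered forest* has finitely many nodes, with levels from $0$ to $r$, each having finitely many states. Each constraint hangs from one node of positive level. Its other nodes are children of that node, one level lower. Each node is a child in at most one constraint.

A *recipe* for a node is a finite list of triples $(c,z,w)$. Here $c$ is a cost function of the node's state and of some children's states, $z$ gives states to those children, and $w>0$ is rational.

**Lemma 6.** *Consider layered forests with assignments $p$, indexed by arbitrarily large integers $M$. Suppose that each node $v$ of positive level has a recipe and a set $Q_v\ni p(v)$ of states such that:*

1. *the function $\Phi_v(s)=\sum_{(c,z,w)}w\,c(s,z)$ is finite at $p(v)$, and strictly larger at every other state in $Q_v$;*
2. *the constraints hanging from $v$ form one group for each triple $(c,z,w)$, consisting of $Mw$ or $Mw-1$ copies of $c$ whose children receive $z$ under $p$;*
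3. *the recipe, $Q_v$ and $p(v)$ range over a finite collection independent of $M$.*

*Then, for large $M$, the assignment $p$ is the unique cheapest one among those that agree with $p$ at level 0 and give each other node $v$ a state in $Q_v$.*

*Proof.* By conditions 1 and 2, $p$ has finite cost. Let $h\ne p$ be another such assignment of finite cost, and let $F$ be the set of nodes where they differ. For $v$ of positive level, let $n_v$ count its children in $F$. Let $\delta_v$ be the cost under $h$, minus the cost under $p$, of the constraints hanging from $v$.

We claim that there are $\gamma,\kappa>0$, independent of $M$, such that
$$\delta_v\ge-\kappa n_v\quad(v\notin F),\qquad\qquad \delta_v\ge\gamma M-\kappa(n_v+1)\quad(v\in F).$$
By condition 3, it is enough to find constants for each choice of recipe, $p(v)$ and $h(v)$. Let $A$ bound the absolute values of all finite constraint costs.

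- **$v\notin F$.** At most $n_v$ constraints change cost, each by at most $2A$.
- **$v\in F$ and $\Phi_v(h(v))<\infty$.** First change only the state of $v$. The cost rises by $M\bigl(\Phi_v(h(v))-\Phi_v(p(v))\bigr)$, up to an error of $2A$ per triple. The coefficient of $M$ is positive by condition 1. Changing the children then lowers the cost by at most $2An_v$.
- **$v\in F$ and $\Phi_v(h(v))=\infty$.** Some triple has $c(h(v),z)=\infty$. Since $h$ has finite cost, every constraint in that group has a child in $F$. Hence $M\le(n_v+1)/w$. If $\omega$ is the total weight of the recipe, then
$$\delta_v\ge-2A\omega M\ge M-\frac{2A\omega+1}{w}\,(n_v+1).$$

This proves the claim. No node of $F$ has level 0, and $\sum_vn_v\le|F|$. Summing over $v$ gives
$$\operatorname{cost}(h)-\operatorname{cost}(p)\ge(\gamma M-2\kappa)\,|F|,$$
which is positive for large $M$. ∎

## References

Ah-Fat, P., & Huth, M. (2018). Optimal accuracy-privacy trade-off for secure multi-party computations. arXiv:1803.00436.

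Akavia, A., LaVigne, R., & Moran, T. (2017). Topology-hiding computation on all graphs. *CRYPTO*.

Beimel, A., Malkin, T., Nissim, K., & Weinreb, E. (2007). How should we solve search problems privately? *CRYPTO*.

Brakensiek, J., Putterman, A., Sharma, A., & Velusamy, S. (2026). Cores characterize the one-pass streaming complexity of CSPs. arXiv:2610.07455.

Briceño, R., Bulatov, A., Dalmau, V., & Larose, B. (2021). Dismantlability, connectedness, and mixing in relational structures. *Journal of Combinatorial Theory B*, 147.

Brightwell, G., & Winkler, P. (2000). Gibbs measures and dismantlable graphs. *Journal of Combinatorial Theory B*, 78.

Dharangutte, P., Liu, J., Manurangsi, P., Rafiey, A., Vajanopath, P., & Zou, Z. (2026). The price of privacy for approximating Max-CSP. arXiv:2602.09273.

Faltings, B., Léauté, T., & Petcu, A. (2008). Privacy guarantees through distributed constraint satisfaction. *IAT*.

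Freuder, E. (1991). Eliminating interchangeable values in constraint satisfaction problems. *AAAI*.

Gavoille, C., Kosowski, A., & Markiewicz, M. (2009). What can be observed locally? *DISC*.

Grossman, O., Grossman, T., Naor, M., & Shulman, J. (2026). Inevitable knowledge in communication complexity and the LOCAL model. arXiv:2612.33714.

Issa, I., Wagner, A., & Kamath, S. (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory*, 66(3).

Kozik, M., & Ochremiak, J. (2015). Algebraic properties of valued constraint satisfaction problem. *ICALP*.

Larose, B., Loten, C., & Tardif, C. (2007). A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science*, 3(4).

Léauté, T., & Faltings, B. (2013). Protecting privacy through distributed computation in multi-agent decision making. *Journal of Artificial Intelligence Research*, 47, 649–695.

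Liao, J., Kosut, O., Sankar, L., & Calmon, F. (2018). Privacy under hard distortion constraints. *IEEE Information Theory Workshop*.

Pearce, D. (1984). Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 52(4).

Silaghi, M. (2004). A suite of secure multi-party computation algorithms for solving distributed constraint satisfaction and optimization problems. Technical Report CS-2004-04, Florida Institute of Technology.

Silaghi, M., & Rajeshirke, V. (2004). The effect of policies for selecting the solution of a DisCSP on privacy loss. *AAMAS*.

Thapper, J., & Živný, S. (2016). The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4).
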